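# Tight Bounds for Internal Regret Matching: A Threshold at $p=4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case internal regret of polynomial regret matching for every exponent $p\ge2$. With $n$ actions, rewards in $[0,1]$, and a sufficiently long horizon $T$, it has order
$$\sqrt{pT}\;n^{\max\{2/p-1/2,\;0\}},$$
up to absolute constants. The dependence on the number of actions therefore disappears exactly at $p=4$. The factor $(n-1)^{1/p}$ in the bound of Greenwald, Li and Marks has the correct order at $p=2$ and at no larger fixed exponent. We also prove that, over long horizons, exponential regret matching has worst-case internal regret $\Omega(\sqrt{T\ln n})$ for every constant learning rate. All of the lower bounds use reward schedules fixed in advance. They hold whether regrets are computed from sampled actions or from mixed strategies. The main construction is a schedule that moves a constant fraction of the algorithm's potential into a single entry of its regret matrix.

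## 1. Introduction

In this paper, we study how far the known guarantees for regret-matching algorithms can be improved. In an online decision problem (ODP), an agent picks one of $n$ actions in each round and then sees the rewards of all of them. Its internal regret is the most it could have gained by replacing every play of one action with one other action. A regret-matching algorithm turns these pairwise regrets into weights by means of a link function, and plays a fixed point of the resulting Markov chain.

Greenwald et al. (2006) bound the expected internal regret of the polynomial link with exponent $p\ge2$ by
$$\sqrt{(p-1)T}\,(n-1)^{1/p}.\tag{1}$$
They obtain the same bound for external regret. Minimizing (1) suggests taking $p\approx2\ln n$, which gives order $\sqrt{T\ln n}$. A tuned exponential link gives the same order, and we know of no published algorithm with a smaller order over long horizons.

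The proof of (1) has two steps. It bounds the largest regret by the $p$-norm of the positive regrets, and then it bounds the growth of that norm. The first step looks wasteful, since the norm has about $n^2$ terms. We show that in the worst case it loses only a constant factor, because a suitable schedule makes the algorithm gather the norm into one entry. The loss is in the second step, which does not use all the information in the fixed-point equation.

Correcting that step replaces the exponent $1/p$ by
$$\alpha(p)=\max\{2/p-1/2,\;0\},$$
and our lower bounds show that this exponent is exact. In particular, the unmodified algorithm with $p=4$ has internal regret $O(\sqrt T)$ whenever $T\ge n$. Over long horizons, both of the tunings above are worse by a factor of order $\sqrt{\ln n}$.

Sections 2 and 3 define the setting and the algorithms. Section 4 develops two tools: an upper bound on the norm, and a theorem that converts the norm into regret. Section 5 derives the tight bounds (Theorems 11 and 13) and revisits the choice of parameters. Section 6 discusses earlier work. The remaining constructions appear in the appendices.

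## 2. Formal Framework

The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

### 2.1 Online Decision Problems

The action set is $A=\{1,\dots,n\}$, with $n\ge2$. A *reward schedule* is a sequence $r_1,\dots,r_T\in[0,1]^A$ fixed before play begins. In round $t$, the agent chooses $q_t\in\Delta(A)$, draws $a_t\sim q_t$, and observes $r_t$. We write $e_j$ for the $j$th unit vector.

We sometimes draw the whole schedule at random, independently of the agent. A lower bound on expected regret for such a schedule also holds for at least one fixed schedule. A short schedule can be extended by zero rewards without changing any regret.

### 2.2 The Regret Matrix

The cumulative regret for the transformation that replaces $i$ by $j$ is
$$R_t(i,j)=\sum_{\tau\le t}\chi_\tau(i)\,\bigl(r_\tau(j)-r_\tau(i)\bigr).$$
We call $\chi_t(i)$ the *charge* to action $i$ in round $t$. There are two versions:

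- In the **sampled** version, $\chi_t=e_{a_t}$, as in Greenwald et al. (2006).
- In the **averaged** version, $\chi_t=q_t$, as in Cesa-Bianchi and Lugosi (2006).

In each version, the same matrix drives the algorithm and measures its performance. Statements apply to both versions unless we say otherwise.

The *internal regret* is $\max_{i,j}R_T(i,j)$. It is nonnegative because the diagonal is zero. Matrix norms and positive parts are entrywise.

We identify the set $\Phi_{\rm INT}$ of internal transformations with the ordered pairs of actions. For $\Phi\subseteq\Phi_{\rm INT}$, the *maximal activation* $\mu(\Phi)$ is the largest number of off-diagonal pairs of $\Phi$ in one row. Thus $\mu(\Phi_{\rm INT})=n-1$. We take $\Phi=\Phi_{\rm INT}$ unless another set is named.

## 3. Regret-Matching Algorithms

Before round $t$, each pair $(i,j)\in\Phi$ with $i\ne j$ receives a weight $w_{ij}$. The *polynomial* link uses $w_{ij}=(R_{t-1}(i,j)^+)^{p-1}$, with $p\ge2$. The *exponential* link uses $w_{ij}=e^{\eta R_{t-1}(i,j)}$, with $\eta>0$. All other weights are zero.

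Regret matching plays a fixed point $q=q_t$ of the weighted average of the transformations. Equivalently,
$$\sum_iq_iw_{ij}=q_j\sum_kw_{jk}\qquad\text{for every }j.\tag{2}$$
If (2) has several solutions, a *selection rule* chooses one. The rule may depend on the history in any way.

Call $q_iw_{ij}$ the *flow* from $i$ to $j$. Multiplying (2) by $g_j$ and summing gives
$$\sum_{i,j}q_iw_{ij}(g_j-g_i)=0\qquad\text{for every }g\in\mathbb R^A.\tag{3}$$
In particular, the flow into any set of actions equals the flow out of it.

**Definition 1** *Fix a version and a selection rule. The* **worst-case regret** *is the supremum of $\mathbb E[\max_{i,j}R_T(i,j)]$ over reward schedules. We denote it by $W_p(n,T)$ for the polynomial link and by $W^{\exp}_\eta(n,T)$ for the exponential link.*

**Lemma 2** *On every schedule, $\|R_t^+\|_p$ is a submartingale under the polynomial link. Under the exponential link, so is*
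$$\Lambda_t=\frac1\eta\ln\Bigl(\frac1{n(n-1)}\sum_{i\ne j}e^{\eta R_t(i,j)}\Bigr).$$
*In the averaged version, these processes are nondecreasing.*

**Proof** Each is a convex function of the regret matrix with a subgradient proportional to $w$. Taking $g=r_t$ in (3) shows that $w$ is orthogonal to the conditional mean of the next increment. In the averaged version, the increment equals that mean. ■

## 4. General Bounds on Regret Matching

### 4.1 Bounding the Potential

The usual analysis applies (3) only with $g=r_t$. We apply it a second time, with $g_j=q_j^{-1/2}$.

**Lemma 3** *Let $p\ge2$, and let $x$ be a nonnegative matrix with at most $\mu$ positive entries in each row. If $q$ satisfies (2) with $w_{ij}=x_{ij}^{p-1}$, then*
$$S:=\sum_{x_{ij}>0}q_i\,x_{ij}^{p-2}\le\mu^{2\alpha(p)}\,\|x\|_p^{p-2}.$$

**Proof** The cases $p=2$ and $S=0$ are immediate, so exclude them. All sums below range over pairs with $q_i>0$ and $x_{ij}>0$. For these pairs, (2) implies $q_j>0$.

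Apply (3) with $g_j=q_j^{-1/2}$ on the support of $q$, and then use Cauchy–Schwarz:
$$\sum q_iq_j^{-1/2}x_{ij}^{p-1}=\sum q_i^{1/2}x_{ij}^{p-1}\le S^{1/2}\|x\|_p^{p/2}.\tag{4}$$
Hölder's inequality gives
$$S^{p-1}\le\Bigl(\sum q_iq_j^{-1/2}x_{ij}^{p-1}\Bigr)^{p-2}\sum q_iq_j^{(p-2)/2}.\tag{5}$$
If $p\ge4$, the last sum is at most $1$. If $p<4$, concavity bounds the sum of $q_j^{(p-2)/2}$ over any $\mu$ indices by $\mu^{2-p/2}$. In both cases the last sum is at most $\mu^{p\alpha(p)}$. Substituting (4) into (5) yields
$$S^{p/2}\le\mu^{p\alpha(p)}\|x\|_p^{p(p-2)/2},$$
which is the claim. ■

**Theorem 4** *Let $\Phi\subseteq\Phi_{\rm INT}$, $\mu=\mu(\Phi)\ge1$, and $p\ge2$. Let $x_t$ equal $R_t^+$ on $\Phi$ and zero elsewhere. For every schedule, every $T$, and every $\lambda\ge1$, polynomial regret matching satisfies*
$$\bigl(\mathbb E\|x_T\|_p^p\bigr)^{1/p}\le\sqrt{e^{1/\lambda}(p-1)T}\;\mu^{\alpha(p)}+(\lambda p+1)(\mu T)^{1/p}.\tag{6}$$
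*The same bound therefore holds for the expected largest regret over $\Phi$.*

**Proof** The derivative of $z\mapsto(z^+)^p$ is locally Lipschitz. Hence, for $|\rho|\le1$,
$$((z+\rho)^+)^p\le(z^+)^p+p(z^+)^{p-1}\rho+\tbinom p2(z^++1)^{p-2}\rho^2.$$
Sum this inequality over $\Phi$ and take conditional expectations. The linear terms cancel by (3). An increment in row $i$ has second moment at most $q_i$.

Considering $x\ge\lambda p$ and $0\le x<\lambda p$ separately gives
$$(x+1)^{p-2}\le e^{1/\lambda}x^{p-2}\mathbf 1\{x>0\}+(\lambda p+1)^{p-2}.$$
Put $\psi_t=\mathbb E\|x_t\|_p^p$ and $\kappa=\binom p2e^{1/\lambda}\mu^{2\alpha(p)}$. By Lemma 3 and Jensen's inequality,
$$\psi_{t+1}\le\psi_t+\kappa\,\psi_t^{1-2/p}+\mu(\lambda p+1)^p.$$
Define $u_0=\mu T(\lambda p+1)^p$ and $u_{t+1}=u_t+\kappa u_t^{1-2/p}$. By induction, for $t\le T$,
$$\psi_t\le u_0+\kappa\sum_{\tau<t}\psi_\tau^{1-2/p}\le u_t.$$
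Concavity gives $u_{t+1}^{2/p}\le u_t^{2/p}+2\kappa/p$. Thus $\psi_T^{2/p}\le u_0^{2/p}+2\kappa T/p$, and (6) follows. ■

For $p\le4$ we have $(nT)^{1/p}=n^{\alpha(p)}\sqrt T\,(n/T)^{1/2-1/p}$. Taking $\lambda=1$, we obtain
$$\bigl(\mathbb E\|R_T^+\|_p^p\bigr)^{1/p}\le Cn^{\alpha(p)}\sqrt T\qquad(2\le p\le4,\ T\ge n).\tag{7}$$

### 4.2 Converting Potential into Regret

We next construct a schedule that introduces the actions one at a time, each better than the last. Every action after the first is nearly optimal one phase before it becomes optimal. One step, halfway up, is much larger than the others.

**Definition 5** *Let $m=\lfloor n/2\rfloor$ and $\gamma=1/(60n^2)$. Put $h_j=(1+j/n)/3$ for $j\le m$, and $h_j=(2+j/n)/3$ for $j>m$. The* **staircase** *with phase length $D$ consists of $n$ phases of $D$ rounds each. Throughout phase $k$,*
$$r(j)=\begin{cases}h_j&j\le k,\\ h_k-\gamma&j=k+1,\\ 0&j\ge k+2.\end{cases}$$

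The following lemma is deterministic and applies to any sequence of charges.

**Lemma 6** *Suppose that all regrets lie in $[-M,M]$ when the staircase begins, and are at most $M$ at the end of each phase. If $D\ge24000\,n^4M$, then from the end of phase $i$ onward,*
$$R(i,j)\le-\frac D{10n}\qquad\text{for all }j\notin\{i,i+1\}.$$

**Proof** We first bound the charge to action $i$ outside phase $i$.

- In phases $1,\dots,i-2$, action $i$ has reward zero. Each unit of charge raises $R(i,1)$ by at least $1/3$. The total charge is therefore at most $6M$.
- The entry $R(i,i-1)$ does not decrease in those phases. In phase $i-1$, each unit of charge raises it by $\gamma$. The charge in that phase is therefore at most $2M/\gamma$.
- At the end of phase $i<n$, we have $R(i,i+1)\ge-M-2M/\gamma-\gamma D$. Each later unit of charge raises this entry by at least $1/(3n)$. The later charge is therefore at most $3n(2M+2M/\gamma+\gamma D)$.

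Summed over all actions, the charge outside their own phases is at most
$$20n^2M/\gamma+3n^2\gamma D=1200n^4M+D/20\le D/10.$$
Each action $i$ is consequently charged at least $0.9D$ in phase $i$.

If $j\ge i+2$, the entry $R(i,j)$ falls by at least $0.3D$ during phase $i$ and later rises by at most $0.1D$. If $j<i$, it falls by at least $0.3D/n$ during phase $i$ and never rises again. In both cases it starts that phase at a value of at most $M$. ■

After phase $m$, then, flow can pass from $\{1,\dots,m\}$ to its complement only through the pair $(m,m+1)$. Meanwhile all positive regret in the opposite direction is being erased. Since the two flows are equal, that one pair must absorb a constant fraction of the erased potential.

**Theorem 7 (Conversion Theorem)** *Let $2\le p\le4$, $n\ge6$, $T\ge4n$, and $s\le T/2$. Run polynomial regret matching on any schedule of length $s$, possibly random. Then*
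$$W_p(n,T)\ge\frac1{10}\,\mathbb E\|R_s^+\|_p-Cn^5\Bigl(n+\frac{\mathbb E\|R_s\|_\infty^2}T\Bigr).$$

**Proof** Number the actions by an independent, uniformly random permutation. After round $s$, run the staircase in this numbering with $D=\lfloor(T-s)/n\rfloor\ge T/(4n)$. Finish with zero rewards. Let $t_1$ and $t_2$ be the ends of phases $m$ and $n$. Writing $x=R_t^+$, define
$$V_t=\Bigl(3x_{m,m+1}^p+\sum_{i>m\ge j}x_{ij}^p\Bigr)^{1/p}.$$

*The initial value.* Rows $i\ge m+2$ do not decrease during the first $m$ phases. A given off-diagonal pair is assigned numbers $i\ge m+2$ and $j\le m$ with probability
$$\frac{m(n-m-1)}{n(n-1)}\ge\frac15.$$
These pairs thus hold an expected fraction of at least $1/5$ of $\|R_s^+\|_p^p$. Since $z^{1/p}\ge z$ on $[0,1]$, it follows that $\mathbb EV_{t_1}\ge\frac15\mathbb E\|R_s^+\|_p$.

*The transfer.* Let $\tau$ be the first time in $[t_1,t_2]$ at which an entry $(i,j)\ne(m,m+1)$ with $i\le m<j$ is positive. If there is no such time, put $\tau=t_2$.

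Condition on the schedule and consider a time $t_1\le t<\tau$. Flow balance for the next strategy $q$ gives
$$F:=q_mx_{m,m+1}^{p-1}=\sum_{i>m\ge j}q_ix_{ij}^{p-1}.$$
The function defining $V_t$ is convex and nonnegative. When $V_t>0$, the inner product of its gradient with the expected increment is $V_t^{1-p}$ times
$$3F(h_{m+1}-h_m)+\sum_{i>m\ge j}q_ix_{ij}^{p-1}\bigl(r(j)-r(i)\bigr)\ \ge\ F-F=0.$$
The stopped process is therefore a submartingale, and $\mathbb EV_\tau\ge\mathbb EV_{t_1}$.

*The final value.* Let $M=\|R_s\|_\infty+\max_{t\le T}\|R_t^+\|_p$. If $24000\,n^4M\le D$, Lemma 6 shows that $\tau=t_2$ and
$$V_\tau=3^{1/p}R_T(m,m+1)^+\le2\max_{i,j}R_T(i,j).$$
Otherwise, $V_\tau\le2M\le48000\,n^4M^2/D$. Hence
$$\mathbb E\max_{i,j}R_T(i,j)\ge\tfrac1{10}\mathbb E\|R_s^+\|_p-Cn^5\,\mathbb EM^2/T.$$
By Lemma 2, Doob's $L^2$ inequality, and (7), we have $\mathbb EM^2\le2\,\mathbb E\|R_s\|_\infty^2+CnT$. ■

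## 5. Bounds on Specific Regret-Matching Algorithms

### 5.1 Polynomial Regret-Matching Bounds

To apply Theorem 7, we need a schedule that makes the norm large. In the sampled version, one random schedule does this for every learning algorithm.

**Lemma 8** *Let $n\ge6$ and $2\le p\le4$. In the sampled version, there is a random schedule on which every algorithm satisfies, for all $s$,*
$$\mathbb E\|R_s^+\|_p\ge c\,n^{\alpha(p)}\sqrt s,\qquad\mathbb E\|R_s\|_\infty^2\le ns.$$

**Proof** Partition $A$ into groups $A_0,\dots,A_5$, each of size at least $\lfloor n/6\rfloor$. Read indices modulo $6$, and let
$$(v_0,\dots,v_5)=(1,1,\tfrac12,0,0,\tfrac12).$$
In round $t$, draw an independent uniform index $U_t$ and give every action in $A_k$ the reward $v_{k+U_t}$. Each regret entry is a martingale, and only one row changes in each round. Thus $\mathbb E\|R_s\|_2^2\le ns$, which proves the second claim.

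For $i\in A_k$, let $b_i$ be the common value of $R_s(i,j)$ over $j\in A_{k+1}$. Define $b_i'$ in the same way using $A_{k-1}$. The vector $z=(b,b')\in\mathbb R^{2n}$ is a martingale. In each round, the two coordinates belonging to the played action change by a uniformly chosen element of
$$\{\pm(\tfrac12,0),\ \pm(0,\tfrac12),\ \pm(\tfrac12,-\tfrac12)\}.$$
The product of these two changes has mean $-1/12$. Consequently $\mathbb E\sum_ib_ib_i'=-s/12$.

Put $P=\|z^+\|_2$ and $Q=\|z\|_2$. A negative product has a positive factor, so Cauchy–Schwarz gives $-\sum_ib_ib_i'\le PQ$. Since $P\le Q$,
$$s/12\le\mathbb E[P^{1/2}Q^{3/2}]\le\sqrt{\mathbb EP\cdot\mathbb EQ^3}.$$
The increments of $z$ have norm at most one, so $\mathbb EQ^2\le s$. The conditional mean of $Q^4$ grows in one round by at most $6Q^2+4Q+1\le8Q^2+3$. Hence $\mathbb EQ^4\le4s^2$ and $\mathbb EQ^3\le3s^{3/2}$.

It follows that $\mathbb EP\ge\sqrt s/432$. Finally,
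$$\|R_s^+\|_p\ge\lfloor n/6\rfloor^{1/p}\|z^+\|_p\ge\lfloor n/6\rfloor^{1/p}(2n)^{1/p-1/2}P\ge c\,n^{\alpha(p)}P.\qquad■$$

This proof depends on sampling. The averaged version has the same exponent, but needs a different construction.

**Lemma 9** *Fix $n\ge6$, $2\le p\le4$, and a deterministic selection rule. For all sufficiently large $T$, there is a schedule of length $s=\lfloor T/2\rfloor$ on which averaged polynomial regret matching satisfies*
$$\|R_s^+\|_p\ge c\,n^{\alpha(p)}\sqrt T,\qquad\|R_s\|_\infty\le2T^{2/3}.$$

Here *deterministic* means that the rule depends only on past rewards.

**Proof** See Appendix A.

The dependence on $p$ can be obtained by rewarding just two actions.

**Lemma 10** *For $n\ge2$, $p\ge2$, and $T\ge Cp^2n^2$, we have $W_p(n,T)\ge c\sqrt{pT}$.*

**Proof** See Appendix B.

**Theorem 11** *Let $n\ge2$ and $p\ge2$. Then*
$$c\,\sqrt{pT}\;n^{\alpha(p)}\ \le\ W_p(n,T)\ \le\ C\,\sqrt{pT}\;n^{\alpha(p)}$$
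*under the following conditions.*

1. *The upper bound holds in both versions, for every selection rule and every $T\ge n$.*
2. *In the sampled version, the lower bound holds for every selection rule and every $T\ge Cp^2n^{13}$.*
3. *In the averaged version, the lower bound holds for every deterministic selection rule, once $T$ exceeds a threshold depending on $n$, $p$, and the rule.*

**Proof** For $p\le4$, the upper bound is (7). For $p>4$ and $T<p$, regret is at most $T\le\sqrt{pT}$. For $p>4$ and $T\ge\max\{n,p\}$, apply (6) with $\lambda=1$ and note that
$$(nT)^{1/p}\le\sqrt T\;T^{2/p-1/2}\le\sqrt T\;p^{2/p-1/2}\le2\sqrt{T/p}.$$

If $p\ge4$ or $n<6$, the lower bound follows from Lemma 10. Otherwise $\sqrt p\le2$, and we apply Theorem 7 with $s=\lfloor T/2\rfloor$. With the schedule of Lemma 8, its error term is at most $Cn^6$. With the schedule of Lemma 9, the error term is $O_n(T^{1/3})$. Under the stated conditions, each is absorbed by the main term $cn^{\alpha(p)}\sqrt T$. ■

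### 5.2 Exponential Regret-Matching Bounds

A large learning rate is penalized by alternating rewards. A small one is penalized by the staircase.

**Lemma 12** *If $T\ge Cn^{13}$ and $\eta\ge\sqrt{(\ln n)/T}$, then $W_\eta^{\exp}(n,T)\ge cT\min\{\eta,1\}$.*

**Proof** See Appendix B.

**Theorem 13** *For $n\ge2$, $T\ge Cn^{13}$, and every constant learning rate $\eta>0$, which may depend on $n$ and $T$,*
$$W_\eta^{\exp}(n,T)\ge c\sqrt{T\ln n}.$$

**Proof** Put $u=\sqrt{T\ln n}$. By Lemma 12, we may assume $\eta u\le\ln n$. We may also assume $W_\eta^{\exp}(n,T)\le u$.

Run the staircase from the first round, with $D=\lfloor T/n\rfloor$. Let $M$ be the largest regret at the end of any phase. Each initial segment can be extended by zeros, so $\mathbb EM\le nu$. By Markov's inequality and the bound on $T$, Lemma 6 applies with probability at least $1/2$. Moreover, $D/(10n)\ge u$.

Let $Z=\max_{i,j}R_T(i,j)\ge0$. We always have $\Lambda_T\le Z$. When Lemma 6 applies, at most $n-1$ of the $n(n-1)$ off-diagonal entries exceed $-u$. In that event,
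$$\Lambda_T\le Z+\frac{\varphi(\eta u)}\eta,\qquad\text{where }\ \varphi(z)=\ln\Bigl(\frac1n+\frac{n-1}n\,e^{-z}\Bigr).$$
The function $\varphi$ is convex, with $\varphi(0)=0$ and
$$\varphi(\ln n)=\ln\frac{2n-1}{n^2}\le-\frac{\ln n}3.$$
Hence $\varphi(\eta u)\le-\eta u/3$. Lemma 2 now gives $0\le\mathbb E\Lambda_T\le\mathbb EZ-u/6$. ■

### 5.3 Summary of Bounds

Table 1: Orders of cumulative internal regret. The last column holds under the conditions of Theorems 11 and 13.

| Link | Bound of Greenwald et al. (2006) | Worst-case order |
|---|---|---|
| Polynomial, $p=2$ | $\sqrt{nT}$ | $\sqrt{nT}$ |
| Polynomial, $2<p<4$ | $n^{1/p}\sqrt T$ | $n^{2/p-1/2}\sqrt T$ |
| Polynomial, $p\ge4$ | $n^{1/p}\sqrt{pT}$ | $\sqrt{pT}$ |
| Exponential, best $\eta$ | $\sqrt{T\ln n}$ | $\sqrt{T\ln n}$ |

For the averaged version, the upper bound in the last row is in Cesa-Bianchi and Lugosi (2006, Section 4.4).

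The external transformations also have maximal activation $n-1$, but for them the exponent in (1) cannot be improved. We include the elementary argument for comparison.

**Proposition 14** *For fixed $n\ge2$ and $p\ge2$, and all sufficiently large $T$, sampled polynomial regret matching over the external transformations has worst-case external regret at least $cn^{1/p}\sqrt T$.*

**Proof** Write $R_t(j)$ for the regret against action $j$. Use independent fair Bernoulli rewards for $s=\lfloor T/2\rfloor$ rounds, and let $X_j$ be the total reward of action $j$. Each $R_s(j)$ has mean zero, and $|R_s(j)|+|R_s(k)|\ge|X_j-X_k|$. Therefore
$$\mathbb E\|R_s^+\|_p\ge\tfrac12n^{1/p-1}\sum_j\mathbb E|R_s(j)|\ge cn^{1/p}\sqrt T.$$
Use reward $e_1$ afterward. As in Lemma 2, the norm is a submartingale.

For $j\ne1$, put $Y=R_T(1)^++|X_j-X_1|$. Then $R_T(j)^+\le(Y-T/2)^+\le Y^2/(2T)$. The proofs of Theorems 12 and 14 of Greenwald et al. (2006) give $\mathbb E\|R_T^+\|_p^2\le(p-1)n^{2/p}T$. Hence the coordinates $j\ne1$ contribute only $O_{n,p}(1)$ to the expected norm, and coordinate $1$ contributes the rest. ■

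Maximal activation therefore does not determine the order of an algorithm's worst-case regret.

### 5.4 Optimal Parameters

The exponent that minimizes (1) has order $\ln n$. By Theorem 11, its actual worst-case internal regret over long horizons has order $\sqrt{T\ln n}$. Any fixed $p\ge4$ has order $\sqrt T$, whereas any fixed $p\in[2,4)$ pays a positive power of $n$.

Greenwald et al. (2006) also observe that, for large action sets, their tuned exponential bound is smaller than all of their polynomial bounds. For internal regret, the actual worst-case ranking is the reverse. With many actions and a long horizon, $p=4$ improves on every constant learning rate by a factor of order at least $\sqrt{\ln n}$.

## 6. Related Work

**Upper Bounds** The quadratic algorithm originates in the work of Foster and Vohra (1999) and Hart and Mas-Colell (2000). Hart and Mas-Colell (2001) and Cesa-Bianchi and Lugosi (2003) treat general potentials. Greenwald et al. (2006) introduce maximal activation and use it to reduce the factor $n^{2/p}$ to $(n-1)^{1/p}$. Theorem 4 follows this potential method, with Lemma 3 as the added ingredient.

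Bounds of order $\sqrt{T\ln n}$ appear in Stoltz and Lugosi (2005) and Cesa-Bianchi and Lugosi (2006). This order remains the benchmark for internal regret in Lu et al. (2025).

**Lower Bounds for All Algorithms** Stoltz (2005) proves a lower bound of order $\sqrt T$ for internal regret. Blum and Mansour (2007), Ito (2020), Dagan et al. (2024), and Peng and Rubinstein (2024) prove lower bounds for swap regret. The idea of forcing a learner through a succession of actions, which our staircase uses, appears in that literature. Swap regret sums one entry from each row, so those bounds do not produce a single entry that grows with $n$.

**Lower Bounds for Particular Algorithms** Gofer and Mansour (2016) and Guzmán et al. (2021) use convexity to bound the external regret of potential-based and regularized algorithms from below. Lemma 2 is an instance of the same principle.

Gravin et al. (2017) obtain tight bounds for multiplicative weights by combining alternating rewards with a run in which one action always wins. Appendix B and Proposition 14 use these devices. For internal regret, rewarding one action changes only one row and one column. The staircase and the cut argument of Theorem 7 are what allow the rest of the potential to be collected.

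## 7. Conclusion

For every $p\ge2$, we have determined the long-horizon worst-case internal regret of polynomial regret matching up to absolute constants. Its dependence on the number of actions ends at $p=4$, while the exponential link retains a factor $\sqrt{\ln n}$ for every constant learning rate.

We have not optimized the constants or the horizons required by the lower bounds. Exponents below $2$ and time-varying learning rates are outside the scope of these results.

## A. The Averaged Version

With a deterministic selection rule, $q_t$ is determined by earlier rewards. We may therefore choose $r_t$ in terms of $q_t$ and still obtain a fixed schedule. In this appendix, constants hidden by $O(\cdot)$ may depend on $n$, $p$, and the rule.

Let $K=\lfloor\log_2n\rfloor$. Partition the actions into layers $L_0,\dots,L_K$ of sizes
$$n_0=1,\qquad n_1=n-2^{K-1},\qquad n_k=2^{K-k}\quad(2\le k\le K).$$
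Write $L_0=\{o\}$, and read layer indices cyclically. Call the pairs in $L_k\times L_{k+1}$ *edges*, and all other off-diagonal pairs *chords*.

### A.1 Preparing the Matrix

**Lemma 15** *For every sufficiently large $H$, some schedule of length $O(H)$ produces a regret matrix in which every chord equals $-H+O(1)$ and all edges from $L_k$ have a common value $x_k>0$. The values $x_k$ do not depend on $H$.*

**Proof** A *path* means a directed path of positive entries. We use an opening and two operations.

*Opening.* While some action other than $o$ has never been charged, use reward $\mathbf 1-e_o$ if $q=e_o$, and reward $e_o$ otherwise. During this procedure, the off-diagonal entries of row $o$ share one value $z$. Any other charged row is positive in column $o$ and zero elsewhere. Uncharged rows are zero.

If $z>0$, balance at an uncharged action forces $q_o=0$. Whatever the sign of $z$, then, no flow leaves $o$. Thus every previously charged action other than $o$ has probability zero. Each round either charges a new action or raises a nonpositive $z$ by one. The opening therefore ends, with $R(i,o)>0$ for all $i\ne o$.

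*Draining row $j$.* Suppose that every action has a path to $j$, and repeat the reward $e_j$. Row $j$ can only decrease, column $j$ can only increase, and the other entries do not change.

The flow into $j$ equals its outflow, which is $O(q_j)$. Balance therefore gives $q_i=O(q_l+q_j)$ for every initially positive entry $(i,l)$ with $i\ne j$. Following paths yields $q_i=O(q_j)$ for all $i$, so $q_j$ is bounded away from zero. After finitely many rounds, row $j$ is nonpositive. The unique solution of (2) is then $e_j$.

*Editing row $j$.* While $q=e_j$, only row $j$ changes. In one round we may add to its off-diagonal entries any vector in $[-1,0]^{n-1}$ or in $[0,1]^{n-1}$. Keeping the row nonpositive, bring its chords to $-H$ and its edges to zero. In one further round, raise its edges to one. This takes $O(H)$ rounds.

After the opening, process the actions $j$ of $L_K,L_{K-1},\dots,L_1$, in that order:

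1. Drain row $o$.
2. Use reward $e_j$ until $R(o,j)>0$, and then drain row $j$.
3. Edit row $j$.

Before each iteration, every action has a path to $o$. An unprocessed action uses its entry in column $o$, and a processed action uses the edited edges. Finally, drain and edit row $o$.

Once a row has been edited, it changes only upward, in column $o$ and in the columns of actions processed later. These entries are chords, except for the single edge from $L_K$ to $o$. As long as the edited chords remain negative, steps 1 and 2 do not depend on $H$ and take $O(1)$ rounds in total. For large $H$ the chords therefore do remain negative, and the lemma follows. ■

### A.2 Proof of Lemma 9

Apply Lemma 15 with $H=T^{2/3}$. All later rewards will be constant on layers. We first analyze the process on the assumption that the chords remain negative, and verify this assumption at the end.

The positive entries form a strongly connected graph. The unique solution of (2) is uniform within layers. Its layer masses $Q_k$ make $Q_kn_{k+1}x_k^{p-1}$ independent of $k$.

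For $a\ne b$, give reward $\sigma\in(0,1]$ to the layers $L_{a+1},\dots,L_b$ and zero to the rest. This raises $x_a$ by $\sigma Q_a/n_a$, lowers $x_b$ by $\sigma Q_b/n_b$, and leaves the other edges unchanged.

**The target shape.** Put $\bar Q_0=1/2$. For $1\le k\le K$, choose $\bar Q_k$ proportional to $k^{-2}$, with total mass $1/2$. Then $\bar Q_k\ge1/(4k^2)$. Define
$$\bar x_k=(\bar Q_kn_{k+1})^{-1/(p-1)},\qquad B=\sum_kn_kn_{k+1}\bar x_k^p.$$
When $x$ is proportional to $\bar x$, we have $Q=\bar Q$.

Let $\beta=(p-2)/(p-1)$. For $k\ge1$, we have $n_k\le6n_{k+1}$ and $n_{k+1}\le n2^{-k}$. If $p>2$, it follows that
$$B\le4+96\,n^\beta\sum_{k\ge1}k^42^{-\beta k}\le C\beta^{-5}n^\beta.$$
Since $1-2/p\le\beta$ and $\beta^{-5\beta}$ is bounded, $B^{1-2/p}\le Cn^{\beta(1-2/p)}$. This last inequality is also true at $p=2$. Together with $n_1\bar x_0^{p-2}\ge(n/2)^{1/(p-1)}$, it gives
$$n_1\bar x_0^{p-2}B^{2/p-1}\ge c\,n^{\frac1{p-1}-\frac{(p-2)^2}{p(p-1)}}=c\,n^{2\alpha(p)}.\tag{8}$$

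**Maintaining the shape.** Put $y_k=x_k/\bar x_k$ and $y=\|R^+\|_p/B^{1/p}$. The number $y$ is a weighted power mean of the $y_k$, and it is nondecreasing by Lemma 2.

Let $d=\max_k1/\bar x_k$, and use amplitude $\sigma=\min\{1,y/(2d)\}$ in each round:

- If $y_0>\max_{k\ge1}y_k$, lower $y_0$ and raise a smallest one of $y_1,\dots,y_K$.
- Otherwise, raise $y_0$ and lower a largest one of $y_1,\dots,y_K$.

Each coordinate changes by at most $\sigma d$. The lowered coordinate is always a largest one overall, so it remains at least $y/2$. Hence all coordinates stay bounded away from zero.

The range of $y_1,\dots,y_K$ never exceeds the larger of its initial value and $d$. Similarly, $|y_0-\max_{k\ge1}y_k|$ never exceeds the larger of its initial value and $2d$. Therefore
$$y_k=y+O(1),\qquad Q_k=\bar Q_k\bigl(1+O(1/y)\bigr),\tag{9}$$
and every $Q_k$ is bounded away from zero. This trajectory does not depend on $T$.

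**Growth.** The first-order change of $\|R^+\|_p^p$ is zero by (3), and every entry has a nonnegative Taylor remainder. In each round, the $n_1$ edges leaving $o$ move by $\sigma Q_0$. Their remainders are bounded away from zero, so $y\to\infty$.

Eventually $\sigma=1$. By (9), the increase of $\|R^+\|_p^p$ in one round is then at least
$$(1-o(1))\,\tfrac14\tbinom p2\,n_1(\bar x_0y)^{p-2}.$$
The increase of $\|R^+\|_p^2$ is consequently at least
$$(1-o(1))\,\tfrac{p-1}4\,n_1\bar x_0^{p-2}B^{2/p-1}.$$
The preparation takes $o(T)$ rounds. Thus (8) gives $\|R_s^+\|_p\ge cn^{\alpha(p)}\sqrt T$ for large $T$. The same estimate shows that the sum of $1/y$ over these rounds is $O(\sqrt T)$.

**The chords.** A reward difference between two layers is a sum of at most $K$ differences between consecutive layers. The change of a chord leaving $L_k$ is therefore a sum of terms
$$\frac{Q_kn_l}{n_kQ_l}\,\Delta x_l=\Bigl(\frac{\bar Q_kn_l}{n_k\bar Q_l}+O(1/y)\Bigr)\Delta x_l,$$
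where $\Delta x_l\in[-1,1]$ is the change of $x_l$ and the set of indices $l$ is fixed.

Summed over time, the constant parts telescope to $O(\sqrt T)$, by (7). The remaining parts also sum to $O(\sqrt T)$. Up to any first time at which a chord could become nonnegative, every chord thus equals $-T^{2/3}+O(\sqrt T)$. For large $T$ there is no such time, and $\|R_s\|_\infty\le2T^{2/3}$. ■

## B. Alternating Rewards

### B.1 Proof of Lemma 10

Each reward will be $e_1$ or $e_2$. Write $\xi_t=r_t(2)-r_t(1)$ and $X_t=\sum_{\tau\le t}\xi_\tau$. For $t\le s=\lfloor T/2\rfloor$, choose independent fair signs. Afterward, take $\xi_t=-1$ if $X_{t-1}>0$, and $\xi_t=1$ otherwise. Then $|X_t|\le1$ for all $t\ge s+|X_s|$.

No column $j\ge3$ ever has a positive entry, so no flow enters or leaves such an action. Once charged, its row has a positive entry forever, and (2) gives it probability zero. The total charge to these actions is therefore at most $n$.

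Put $a=R_t(1,2)$ and $b=R_t(2,1)$. We obtain
$$|a-b-X_t|\le n,\qquad q_1(a^+)^{p-1}=q_2(b^+)^{p-1},$$
where $q=q_{t+1}$. By convexity, $y_t=\|(a^+,b^+)\|_p$ is a submartingale. Its increments have absolute value at most one.

During the first $s$ rounds, $a$ and $b$ are martingales when we also average over the signs. Hence $\mathbb Ey_s^2\le s$, and at time $s$,
$$\mathbb Ey_s\ge\tfrac14\mathbb E(|a|+|b|)\ge\tfrac14(\mathbb E|X_s|-n)\ge c\sqrt T.$$
By the Paley–Zygmund inequality, $y_s\ge c_1\sqrt T$ with probability at least $c_1$, for an absolute constant $c_1>0$. Apply Kolmogorov's inequality to the martingale part of $y$. For a sufficiently small absolute $c_2>0$, with conditional probability at least $1/2$, the process stays above $c_1\sqrt T/2$ for the next $\lfloor c_2T\rfloor$ rounds.

Call a time $t\in[s,T)$ *good* if
$$y_t\ge10pn,\qquad|X_t|\le1,\qquad q_1+q_2\ge\tfrac12.$$
In expectation, the second condition fails at most $\mathbb E|X_s|\le\sqrt T$ times, and the third at most $2n$ times. Since $T\ge Cp^2n^2$, the expected number of good times is at least $cT$.

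At a good time, $a$ and $b$ remain positive along the next step, and the larger is at most $1+1/p$ times the smaller. The second derivative of $y=(a^p+b^p)^{1/p}$ in the direction $(u,v)$ is
$$(p-1)\,y\,\frac{a^pb^p}{y^{2p}}\Bigl(\frac ua-\frac vb\Bigr)^2.$$
The step has the form $(u,v)=\pm(\chi(1),-\chi(2))$. The conditional mean increase of $y$ at a good time is therefore at least $cp/y_t$.

By Cauchy–Schwarz and the submartingale property,
$$(cT)^2\le\Bigl(\mathbb E\sum_{t\text{ good}}\frac1{y_t}\Bigr)\Bigl(\sum_{t<T}\mathbb Ey_t\Bigr)\le\frac{CT}p\,(\mathbb Ey_T)^2.$$
Internal regret is at least $y_T/2$, which proves the lemma. ■

### B.2 Proof of Lemma 12

Use reward $e_1+e_2$ for $\lfloor T/2\rfloor$ rounds. During these rounds, rows $1$ and $2$ are nonpositive and columns $1$ and $2$ are nonnegative. Equation (2) gives $q_1,q_2\ge1/n$.

Put $\theta=T/(8n)$. By Azuma's inequality, except with probability $O(1/T)$, this stage ends with
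$$R(1,2)=R(2,1)=0,\qquad R(1,j),\,R(2,j)\le-2\theta\quad(j\ge3).$$
Condition on this event. Repeat the pair of rewards $e_2,e_1$ a total of $\lfloor T/4\rfloor$ times, and finish with zeros.

For $j\ge3$, the entries $R(1,j)$ and $R(2,j)$ cannot increase. The flow out of $\{1,2\}$, and hence the flow into it, is at most $\zeta=ne^{-2\eta\theta}$. Since $R(j,1)\ge0$, we obtain
$$\sum_{j\ge3}q_j\le\zeta,\qquad\bigl|q_1e^{\eta R(1,2)}-q_2e^{\eta R(2,1)}\bigr|\le\zeta.$$
Let $d=R(1,2)-R(2,1)$. As long as $R(2,1)\ge-\theta$, these inequalities imply
$$q_2=\frac1{1+e^{-\eta d}}+O(ne^{-\eta\theta}).$$
The assumptions on $T$ and $\eta$ give $(1+\eta)ne^{-\eta\theta}\le T^{-3}$.

Stop the analysis if $R(2,1)<-\theta$ or if, in the sampled version, an action $j\ge3$ is drawn. The latter event has probability at most $T\zeta$. Before stopping, $\eta d$ is within $T^{-2}$ of $0$ and $\eta$ in alternate rounds. The conditional mean increments of $R(2,1)$ are therefore alternately
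$$-\frac12+O(T^{-2})\qquad\text{and}\qquad\frac1{1+e^{-\eta}}+O(T^{-2}).$$
Their partial sums are at least $-1$. By the maximal form of Azuma's inequality, the probability of stopping because $R(2,1)<-\theta$ is also $O(1/T)$.

Since $|R_T(2,1)|\le T$, all exceptional events together change its expectation by $O(1)$. Consequently
$$\mathbb ER_T(2,1)\ge\tfrac12\lfloor T/4\rfloor\tanh(\eta/2)-O(1)\ge cT\min\{\eta,1\}.\qquad■$$
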